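\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\def\N{\mathbb N}
\def\R{\mathbb R}
\providecommand{\norm}[1]{\left\lVert#1\right\rVert}
\providecommand{\abs}[1]{\left\lvert#1\right\rvert}
\DeclareMathOperator{\Saddle}{\mathcal{SP}}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\diag}{diag}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title[The proximal point algorithm under Sion's hypotheses]
{Divergence and chaos for the proximal point algorithm with small steps under Sion's hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that the convergence theorem for the proximal point algorithm for concave--convex functions does not extend to the functions in Sion's minimax theorem. In our examples the saddle point is unique, and the algorithm is well defined for all sufficiently small nonsummable step sizes but fails for every such choice. In the plane, it can tend to infinity from every point other than the saddle point. On a product of Euclidean balls of total dimension $m+1$, its return map for a suitable strongly concave--strongly quasi-convex polynomial approximates any given orientation preserving diffeomorphism of $\R^m$ on any given ball. For $m\geq 2$, this gives exponential sensitivity on an open set of initial points. On every product of two Hadamard spaces with more than one point each, the algorithm fails on an open set for some concave--quasi-convex function.
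\end{abstract}
\maketitle

\section{Introduction}

This paper asks whether the proximal point algorithm solves the minimax problems to which Sion's theorem applies. We first give a planar example in which it diverges. We then show that its dynamics can approximate an arbitrary orientation preserving diffeomorphism, even if convexity is weakened in only one variable. We finally carry the failure over to all nontrivial Hadamard spaces.

Let $X$ and $Y$ be Hadamard spaces and let $Z=X\times Y$ carry the $\ell^2$-metric $d$. For $f\colon Z\to\R$, we write $\Saddle(f)$ for the set of points $(x^*,y^*)$ such that $f(x,y^*)\leq f(x^*,y)$ for all $(x,y)\in Z$. Given $\lambda>0$ and $z=(a,b)\in Z$, put
\begin{align}\label{eq:reg}
 f_{\lambda,z}(x,y)=f(x,y)-\frac{1}{2\lambda}d_X(x,a)^2+\frac{1}{2\lambda}d_Y(y,b)^2.
\end{align}
We say that the resolvent $R_\lambda$ \emph{exists} if $f_{\lambda,z}$ has exactly one saddle point $R_\lambda z$ for each $z\in Z$. A \emph{proximal sequence} is a sequence satisfying
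\begin{align}\label{eq:ppa}
 z_{n+1}=R_{\lambda_n}z_n,\qquad \lambda_n>0,\qquad \sum_{n=1}^\infty\lambda_n=\infty.
\end{align}
The numbers $\lambda_n$ are its \emph{steps}.

In 1958, Sion~\cite{Sion} showed that quasi-concavity and quasi-convexity suffice for the minimax theorem. In 1976, Rockafellar~\cite{Roc} proved the weak convergence of~\eqref{eq:ppa} for concave--convex functions with a saddle point in Hilbert spaces when $\inf_n\lambda_n>0$. In 2026, Kohsaka~\cite{Koh} extended both results to Hadamard spaces as follows; see~\cite{ZZS} for an earlier geodesic version of Sion's theorem.

\begin{theorem}[Kohsaka~{\cite[Corollary~3.5]{Koh}}]\label{thm:K1}
Let $X$ and $Y$ be bounded Hadamard spaces. If all the functions $-f(\,\cdot\,,y)$ and $f(x,\cdot\,)$ are lower semicontinuous and quasi-convex, then $\Saddle(f)\neq\emptyset$.
\end{theorem}

\begin{theorem}[Kohsaka~{\cite[Theorems~5.1, 5.3, and~6.1]{Koh}}]\label{thm:K2}
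Let $X$ and $Y$ be Hadamard spaces. If all the functions $-f(\,\cdot\,,y)$ and $f(x,\cdot\,)$ are lower semicontinuous and convex, then:
\begin{enumerate}
 \item[(i)] every $R_\lambda$ exists and is nonexpansive;
 \item[(ii)] a proximal sequence is bounded exactly when $\Saddle(f)\neq\emptyset$;
 \item[(iii)] if $\Saddle(f)\neq\emptyset$ and $\sum_n\lambda_n^2=\infty$, it is $\Delta$-convergent to a saddle point.
\end{enumerate}
\end{theorem}

There are reasons to hope that convergence survives under the hypotheses of Theorem~\ref{thm:K1}, at least when the resolvents exist. If $X$ is a point, then~\eqref{eq:ppa} is proximal minimization, for which convergence theorems under quasi-convexity are known~\cite{GM,Lara}. Iusem and Lara~\cite{IL} treated strongly quasi-convex equilibrium problems, and Despr\'es and Pischke~\cite{DP} did so in Hadamard spaces. These results do not cover our question, since $f(x,y')-f(x',y)$ need not be quasi-convex in $(x',y')$. In continuous time, Cherukuri, Gharesifard, and Cort\'es~\cite{CGC} proved the local stability of saddle points of sufficiently smooth strongly quasi-concave--strongly quasi-convex functions.

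The closest negative results known to us are the following. Grimmer, Lu, Worah, and Mirrokni~\cite{GLWM} and Hsieh, Mertikopoulos, and Cevher~\cite{HMC} exhibited cycling of proximal and related methods. Their model examples add nonconvex functions of one variable to a bilinear term, and they lie outside Sion's class. Inside this class, Daskalakis, Foster, and Golowich~\cite{DFG} showed that the Minty condition, on which the usual convergence proof rests, can fail for von Neumann's ratio game. Andrade, Frongillo, and Piliouras~\cite{AFP} showed that replicator dynamics in general matrix games can approximate arbitrary dynamics.

We prove the following. In each case, $f$ has a unique saddle point, there is $\bar\lambda>0$ such that $R_\lambda$ exists for $\lambda\leq\bar\lambda$, and the conclusion holds for \emph{all} proximal sequences with steps at most $\bar\lambda$, constant or not.
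\begin{itemize}
 \item For an explicit strongly quasi-concave--strongly quasi-convex function on $\R\times\R$ with Lipschitz gradient, every proximal sequence not starting at the saddle point tends to infinity (Theorem~\ref{thm:plane}).
 \item Let $Z$ be a product of two Euclidean unit balls of positive dimensions, with $\dim Z=m+1$. Every orientation preserving diffeomorphism of $\R^m$ is, on a given ball and up to a given $C^k$ error, a return map of the algorithm for a strongly concave--strongly quasi-convex polynomial (Theorem~\ref{thm:univ}). If $\dim Z\geq3$, there is such a polynomial for which all initial points in an open set have a positive Lyapunov exponent (Theorem~\ref{thm:chaos}).
 \item If $X$ and $Y$ are any Hadamard spaces with more than one point each, then there are a Lipschitz concave--quasi-convex function and an open set of initial points from which no subsequence of the iterates is $\Delta$-convergent to the saddle point (Theorem~\ref{thm:hadamard}).
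\end{itemize}
Some upper bound on the steps is unavoidable in the first two results; see Remark~\ref{rem:large}. The open sets in the last two results may be small.

The idea behind the second result is as follows. Take a closed orbit of the ascent--descent flow in the plane and add to $f$ a concave function of the normal coordinate. This preserves concavity in $x$, and quasi-convexity in $y$ does not restrict it where $\partial f/\partial y\neq0$. The added term contracts the normal direction where the minimizing player is the faster one, and expands it where the maximizing player is faster. An orbit on which these two situations alternate many times gives enough freedom to approximate any diffeomorphism.

Section~\ref{sec:pre} contains definitions and three lemmas. Section~\ref{sec:plane} treats the planar example. Section~\ref{sec:univ} proves the approximation theorem, which is applied to chaos in Section~\ref{sec:chaos} and to general Hadamard spaces in Section~\ref{sec:hadamard}.

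\section{Preliminaries}\label{sec:pre}

We refer to~\cite{Bac} and~\cite[Section~2]{Koh} for Hadamard spaces. Concerning $\Delta$-convergence, we only use that it passes to subsequences and that closed convex sets contain the $\Delta$-limits of their sequences. Smooth means $C^\infty$, and all diffeomorphisms are smooth.

Let $\varphi$ be a real function on an Hadamard space and write $y_\alpha=(1-\alpha)y_0\oplus\alpha y_1$. We call $\varphi$ \emph{strongly quasi-convex} with modulus $\gamma>0$ if
\begin{align}\label{eq:sqc}
 \varphi(y_\alpha)\leq\max\{\varphi(y_0),\varphi(y_1)\}-\frac{\gamma}{2}\alpha(1-\alpha)d(y_0,y_1)^2
\end{align}
for all $y_0,y_1$ and $\alpha\in[0,1]$. The case $\gamma=0$ defines quasi-convexity. We call $\varphi$ \emph{$L$-weakly convex} if always
\begin{align}
 \varphi(y_\alpha)\leq(1-\alpha)\varphi(y_0)+\alpha\varphi(y_1)+\frac{L}{2}\alpha(1-\alpha)d(y_0,y_1)^2.
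\end{align}
The concave notions are obtained by changing the sign. In a term such as concave--quasi-convex, the first property refers to $x$ and the second to $y$, with moduli independent of the other variable.

The set $\Saddle(f)$ is always a product set. Hence a saddle point $(x^*,y^*)$ is the only one if $x^*$ is the only maximizer of $f(\,\cdot\,,y^*)$ and $y^*$ is the only minimizer of $f(x^*,\cdot\,)$.

\begin{lemma}\label{lem:res}
Let $f\colon Z\to\R$ be continuous, and let all the functions $-f(\,\cdot\,,y)$ and $f(x,\cdot\,)$ be $L$-weakly convex, where $L>0$. If $0<\lambda<1/L$, then $R_\lambda$ exists and is $(1-\lambda L)^{-1}$-Lipschitz.
\end{lemma}

\begin{proof}
Fix $z\in Z$ and define $\mu$ by $1/\mu=1/\lambda-L$. The function $\tilde f=f_{1/L,z}$ is concave--convex and $\tilde f_{\mu,z}=f_{\lambda,z}$. Thus $\hat z=(\hat x,\hat y)=R_\lambda z$ is well defined by Theorem~\ref{thm:K2}. For every $z'=(x',y')$, the inequality in~\cite[Theorem~5.3(ii)]{Koh} states that
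\begin{align*}
 d(\hat z,z')^2+d(\hat z,z)^2+2\mu\{\tilde f(x',\hat y)-\tilde f(\hat x,y')\}\leq d(z,z')^2.
\end{align*}
Since $1+\mu L=\mu/\lambda$, this is equivalent to
\begin{align*}
 (1-\lambda L)d(\hat z,z')^2+2\lambda\{f(x',\hat y)-f(\hat x,y')\}\leq d(z,z')^2-d(z,\hat z)^2.
\end{align*}
Add the cases $(z,z')=(z_1,\hat z_2)$ and $(z,z')=(z_2,\hat z_1)$. The terms containing $f$ cancel, and the right-hand side is at most $2d(z_1,z_2)d(\hat z_1,\hat z_2)$ by the Cauchy--Schwarz inequality~\cite[Theorem~2.1]{Koh}.
\end{proof}

Suppose now that $X$ and $Y$ are closed convex subsets of Euclidean spaces and that $\nabla f$ is $L$-Lipschitz on $Z$. The \emph{ascent--descent field} of $f$ is $V_f=(\nabla_xf,-\nabla_yf)$. For $\lambda<1/L$, the function~\eqref{eq:reg} is concave--convex. Hence, for $z,\hat z\in Z$,
\begin{align}\label{eq:vi}
 \hat z=R_\lambda z\iff\langle z+\lambda V_f(\hat z)-\hat z,\,z'-\hat z\rangle\leq0\quad\text{for all }z'\in Z.
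\end{align}

In the rest of this section, $X$ and $Y$ are closed unit balls and $f$ is smooth on the ambient space. We say that $f$ satisfies \emph{condition~(Q)} if, at every point of $Z$,
\begin{enumerate}
 \item[(Q1)] $D_x^2f$ is negative definite;
 \item[(Q2)] $D_y^2f[v,v]>0$ whenever $v\neq0$ and $\langle\nabla_yf,v\rangle=0$.
\end{enumerate}

\begin{lemma}\label{lem:Q}
Condition~(Q) is open in $C^2(Z)$. If it holds, then $f$ is strongly concave--strongly quasi-convex and has a unique saddle point, and there is $C>0$ such that $e^{Cf(x,\cdot)}$ is convex for all $x\in X$.
\end{lemma}

\begin{proof}
By compactness, (Q2) is equivalent to the existence of $c,C>0$ such that
\begin{align}\label{eq:finsler}
 D_y^2f[v,v]+C\langle\nabla_yf,v\rangle^2\geq c\abs{v}^2
\end{align}
on $Z$ for all $v$. This gives the openness and shows that $e^{Cf(x,\cdot)}$ is strongly convex, uniformly in $x$. The derivative of the logarithm has a positive lower bound on the range of $e^{Cf}$, so~\eqref{eq:sqc} follows for $f(x,\cdot\,)$. A saddle point exists by Theorem~\ref{thm:K1}. It is unique because a strongly quasi-convex function has at most one minimizer.
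\end{proof}

\begin{lemma}\label{lem:euler}
Let $\phi_\tau$ be the flow of $V_f$, $k\in\N$, and $S$ a compact set with $\phi_\tau(S)\subset\Int Z$ for $0\leq\tau\leq\tau_0$. If $\tau=\lambda_1+\dots+\lambda_n\leq\tau_0$ and $\max_i\lambda_i$ is small, then $R_{\lambda_n}\cdots R_{\lambda_1}$ is smooth near $S$ and differs from $\phi_\tau$ by $O(\max_i\lambda_i)$ in $C^k(S)$, uniformly in the choice of the steps.
\end{lemma}

\begin{proof}
Let $V$ be a compactly supported smooth field equal to $V_f$ on $Z$. For small steps, the implicit Euler scheme $z_{i+1}=z_i+\lambda_iV(z_{i+1})$ defines $z_{i+1}$ as a smooth function of $z_1$. Its derivatives with respect to $z_1$ satisfy the implicit Euler scheme for the variational equations of $V$. Each of these equations is affine in the derivative of highest order. Induction on the order and the discrete Gronwall inequality therefore give the usual error bound $O(\max_i\lambda_i)$ for all orders up to $k$. In particular, iterates starting near $S$ stay in $\Int Z$, and~\eqref{eq:vi} gives $z_{i+1}=R_{\lambda_i}z_i$.
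\end{proof}

\section{Divergence of the proximal point algorithm in the plane}\label{sec:plane}

In this section, we perturb the bilinear function $st$ on $\R\times\R$ so that its saddle point repels all other points. We use the polar coordinates $(s,t)=(r\cos\theta,r\sin\theta)$.

\begin{theorem}\label{thm:plane}
There are $\varepsilon_0,c_0>0$ such that, for $0<\varepsilon\leq\varepsilon_0$, the function
\begin{align}
 f(s,t)=st+\varepsilon r^2(\cos2\theta-2\cos6\theta)
\end{align}
has the following properties:
\begin{enumerate}
 \item[(i)] $\nabla f$ is Lipschitz, $f$ is strongly quasi-concave--strongly quasi-convex, and $\Saddle(f)=\{0\}$;
 \item[(ii)] $R_\lambda$ exists for $\lambda\leq c_0\varepsilon$, and every proximal sequence with steps at most $c_0\varepsilon$ satisfies
 \begin{align}
  \abs{z_{n+1}}\geq\frac12\abs{z_1}\exp\bigl(\varepsilon(\lambda_1+\dots+\lambda_n)\bigr)\qquad(n\in\N).
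 \end{align}
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:large}
Large steps cannot produce such behavior. Let $f$ be strongly quasi-concave--strongly quasi-convex with modulus $\gamma$ on a product of Hadamard spaces, $z^*\in\Saddle(f)$, and $\hat z\in\Saddle(f_{\lambda,z})$. Using~\eqref{eq:sqc} at midpoints and then $f_{\lambda,z}(x^*,\hat y)\leq f_{\lambda,z}(\hat x,y^*)$, we obtain
\begin{align*}
 \frac{\gamma}{8}d(\hat z,z^*)^2\leq f(x^*,\hat y)-f(\hat x,y^*)\leq\frac{1}{2\lambda}d(z,z^*)^2.
\end{align*}
Thus the algorithm converges whenever it is defined and $\inf_n\lambda_n>4/\gamma$.
\end{remark}

\begin{lemma}\label{lem:1d}
Let $\varphi\in C^1(\R)$ satisfy $0<c\leq\varphi'(t)/(t-t_0)\leq C$ for all $t\neq t_0$. Then $\varphi$ is strongly quasi-convex with modulus $c/M$, where $M=2\sqrt{C/c}$.
\end{lemma}

\begin{proof}
We may assume that $t_0=\varphi(t_0)=0$. For $a<u<b$, we must show that
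\begin{align*}
 \max\{\varphi(a),\varphi(b)\}-\varphi(u)\geq\frac{c}{2M}(u-a)(b-u).
\end{align*}
By reflection, we may assume that $u\geq0$. If $a\geq-Mb$, then $u-a\leq M(u+b)$ and $\varphi(b)-\varphi(u)\geq c(b^2-u^2)/2$, which suffices. If $a<-Mb$, then
\begin{align*}
 \varphi(a)-\varphi(u)\geq\frac{ca^2}{2}-\frac{Cb^2}{2}\geq\frac{3ca^2}{8},
\end{align*}
whereas $(u-a)(b-u)\leq3a^2/4$ since $M\geq2$. This also suffices.
\end{proof}

\begin{proof}[The proof of Theorem~\ref{thm:plane}]
Write $f=st+\varepsilon h$. The function $h$ is even, positively homogeneous of degree two, and smooth off the origin. Hence $\nabla f$ is Lipschitz uniformly for $\varepsilon\leq1$, and $R_\lambda$ exists for small $\lambda$ by Lemma~\ref{lem:res}. Since $f(s,0)=-\varepsilon s^2$ and $f(0,t)=\varepsilon t^2$, the origin is the only saddle point.

On the unit circle, $f_t=s+\varepsilon h_t$ is an odd $C^1$-small perturbation of $s$. For small $\varepsilon$, it has exactly two zeros, which are antipodal and close to $(0,\pm1)$. At these zeros $f_{tt}=\varepsilon h_{tt}>0$, since $h_{tt}(0,\pm1)=2$. As $f_t(0,1)\neq0$, the zero set of $f_t$ in the plane is a line $t=\beta s$. The quotient $f_t/(t-\beta s)$ is homogeneous of degree zero. It extends to a continuous function without zeros on the unit circle, equal to $f_{tt}$ on the line. Thus it lies between two positive constants. By Lemma~\ref{lem:1d}, $f(s,\cdot\,)$ is strongly quasi-convex uniformly in $s$. The identity $f(s,t)=-f(t,-s)$ completes the proof of~(i).

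For a function $r^2G(\theta)$, the ascent--descent field is
\begin{align*}
 \dot r/r=2G\cos2\theta-G'\sin2\theta,\qquad\dot\theta=-2G\sin2\theta-G'\cos2\theta.
\end{align*}
In our case, $\dot r/r=\varepsilon(2-8\cos4\theta+4\cos8\theta)$ and $\dot\theta=-1+O(\varepsilon)$. Hence the derivative of
\begin{align*}
 \mathcal L=\log r+\varepsilon\Bigl(-2\sin4\theta+\frac12\sin8\theta\Bigr)
\end{align*}
along $V_f$ is $2\varepsilon+O(\varepsilon^2)$. By Taylor's formula on the unit circle and by homogeneity,
\begin{align*}
 \mathcal L(z)-\mathcal L\bigl(z-\lambda V_f(z)\bigr)=\lambda\bigl(2\varepsilon+O(\varepsilon^2)+O(\lambda)\bigr)
\end{align*}
for all $z\neq0$ and small $\lambda$, with absolute implied constants. The right-hand side is at least $\varepsilon\lambda$ for $\lambda\leq c_0\varepsilon$, provided that $\varepsilon_0$ and $c_0$ are small.

By~\eqref{eq:vi}, we have $z_n=z_{n+1}-\lambda_nV_f(z_{n+1})$. If $z_1\neq0$, it follows that no $z_n$ is zero and $\mathcal L(z_{n+1})\geq\mathcal L(z_n)+\varepsilon\lambda_n$. Since $\abs{\mathcal L-\log r}\leq5\varepsilon/2$, we obtain~(ii) once $\varepsilon_0\leq1/10$.
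\end{proof}

\section{Return maps of the proximal point algorithm}\label{sec:univ}

In this section, we keep strong concavity in $x$ and show that the dynamics can still be prescribed up to an arbitrarily small error. Let $X\subset\R^{m_1}$ and $Y\subset\R^{m_2}$ be the closed unit balls, where $m_1,m_2\geq1$, and put $m=m_1+m_2-1$.

\begin{theorem}\label{thm:univ}
Let $\Psi$ be an orientation preserving diffeomorphism of $\R^m$, $B\subset\R^m$ a closed ball, $k\in\N$, and $\delta>0$. Put $W=[-1/8,1/8]\times B$. Then there exist
\begin{itemize}
 \item a polynomial $f$ satisfying~(Q) and $\bar\lambda>0$ such that $R_\lambda$ exists for $\lambda\leq\bar\lambda$,
 \item an open ball $B'\supset B$ and a diffeomorphism $\iota$ of $(-1/2,1/2)\times B'$ onto an open subset of $\Int Z$,
 \item a compact set $A\subset\Int Z\setminus\Saddle(f)$ containing $\iota(W)$,
\end{itemize}
with the following properties. If $\lambda_1,\dots,\lambda_n\in(0,\bar\lambda]$, $\tau=\lambda_1+\dots+\lambda_n\leq5/4$, and $T=R_{\lambda_n}\cdots R_{\lambda_1}$, then:
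\begin{enumerate}
 \item[(i)] $T(\iota(W))\subset A$;
 \item[(ii)] if $\tau\geq3/4$, then $\iota^{-1}T\iota$ is defined and smooth on $W$, and its $C^k(W)$-distance from
 \begin{align}\label{eq:model}
  (\theta,\zeta)\mapsto\bigl(\theta+\tau-1,\Psi(\zeta)\bigr)
 \end{align}
 is less than $\delta$.
\end{enumerate}
\end{theorem}

Thus $\theta$ is a clock, and the remaining $m$ coordinates are transformed approximately by $\Psi$ during each revolution.

We first construct the closed orbit. The starting point is a function $s\,a(t)$, an example of the hidden bilinear games whose flows were shown to be conservative in~\cite{FVP}. We perturb it by the classical Poincar\'e--Pontryagin method.

\begin{lemma}\label{lem:cycle}
For each $N\in\N$, there exist a smooth function $g(s,t)$ satisfying~(Q) on $[-1,1]^2$, a periodic orbit $\Gamma$ of $V_g$ in $(-1,1)^2$ with minimal period $1$, and times $0<\theta_1<\dots<\theta_N<1$ such that $g_t(\Gamma(\theta_i))\neq0$ and the numbers $(g_t^2-g_s^2)(\Gamma(\theta_i))$ are nonzero with alternating signs.
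\end{lemma}

\begin{proof}
Choose a smooth function $U$ equal to $t^2/2$ outside $(2/5,3/5)$ such that $U'>0$ on this interval and $U'$ takes the values $1/4$ and $1$ alternately at $N$ of its points. Put
\begin{align*}
 a(t)=t\quad(t\leq0),\qquad a(t)=\frac25\exp\int_{2/5}^t\frac{du}{U'(u)}\quad(t>0).
\end{align*}
Then $a(t)=t$ for $t\leq2/5$, $a$ is smooth, $a'>0$, and $a=a'U'$. The ascent--descent field of $g^0=s\,a(t)$ is $a'\cdot(U',-s)$. It preserves $E=s^2/2+U(t)$, and $\Gamma_0=\{E=1/4\}$ is a periodic orbit in $(-1,1)^2$. On its arc with $s>0$ and $2/5\leq t\leq3/5$, we have $0.14\leq s^2\leq0.34$. Since
\begin{align*}
 g^0_t=a's,\qquad(g^0_t)^2-(g^0_s)^2=(a')^2\bigl(s^2-(U')^2\bigr),
\end{align*}
the required sign pattern occurs on this arc.

Take a nonzero smooth function $\chi\geq0$ supported in $(-2/3,-3/5)$. For $0<\eta\leq1/100$, take a smooth convex function $\beta$ which vanishes on $(-\infty,1/4-\eta]$ and satisfies $\beta'(1/4)=1$. Then $\beta$ is nondecreasing and $\beta(1/4)\leq\eta$. Put
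\begin{align*}
 h_1=\frac12\bigl(a(t)^2-s^2\bigr),\qquad h_2=-\chi(t)\beta(E).
\end{align*}
The function $h_2$ is concave in $s$ and vanishes for $\abs{s}\leq1/10$. On $\Gamma_0$, we have
\begin{align*}
 dE(V_{h_1})=-s^2-a^2,\qquad dE(V_{h_2})=\chi(t)(t^2-s^2)+t\chi'(t)\beta(1/4).
\end{align*}
Let $I_1$ and $I_2$ be the time integrals of these functions over one period. Then $I_1<0$. Since $t^2>s^2$ on the part of $\Gamma_0$ where $\chi>0$, we can fix $\eta$ so small that $I_2>0$. Choose $M_1>0$ with $I_1+M_1I_2>0$, and consider
\begin{align*}
 g=g^0+\varepsilon(h_1+Mh_2),\qquad0\leq M\leq M_1.
\end{align*}

Let $\varepsilon>0$ be small. We have $g_{ss}\leq-\varepsilon$. The zeros of $g_t=a's+O(\varepsilon)$ in $[-1,1]^2$ lie in the strip $\abs{s}<1/10$, where $g_t=a'(s+\varepsilon a)$. Hence $g_{tt}=\varepsilon(a')^2>0$ at each of them, and $g$ satisfies~(Q).

Follow the orbit of $V_g$ from $(-1/\sqrt2,0)$ until it first returns to the negative $s$-axis. It stays within $O(\varepsilon)$ of $\Gamma_0$, so $E$ changes by $\varepsilon(I_1+MI_2)+O(\varepsilon^2)$, uniformly in $M$. This change is continuous in $M$, negative for $M=0$, and positive for $M=M_1$. Hence the orbit closes for some $M$. The sign pattern persists for small $\varepsilon$. Multiplying $g$ by the period makes the period equal to $1$.
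\end{proof}

Write $\exp(v)$ for the time-one map of a vector field $v$ on $\R^m$, and $e_1,\dots,e_m$ for the standard basis. The following diffeomorphisms will be called \emph{elementary}:
\begin{enumerate}
 \item[(a)] $\exp\bigl(\varphi(\zeta_1)e_1\bigr)$, where $\varphi$ is smooth and monotone with bounded derivative;
 \item[(b)] the shears $\zeta\mapsto\zeta+c\zeta_1e_j$ and $\zeta\mapsto\zeta+c\zeta_je_1$, where $j\geq2$ and $c\in\R$.
\end{enumerate}
The next lemma is a variant of the approximation by shears used by Anders\'en and Lempert~\cite{AL} and Turaev~\cite{Tur}.

\begin{lemma}\label{lem:dense}
Every orientation preserving diffeomorphism $\Psi$ of $\R^m$ can be approximated in $C^k(B)$ by compositions of elementary maps. Every positive diagonal matrix is a composition of at most $7m$ elementary maps.
\end{lemma}

\begin{proof}
The compositions of elementary maps form a group $\mathcal G$. The matrices $S_\mu=\diag(\mu,1,\dots,1)$ with $\mu>0$ are of type~(a). A quarter turn in the plane of $e_1$ and $e_j$ is a product of three shears of type~(b). Conjugating $S_\mu$ by these turns proves the second assertion. The shears~(b) and their commutators include all elementary shear matrices, so $\mathcal G$ contains every matrix with positive determinant.

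Call $\varphi(\ell(\zeta))b$ a \emph{ridge field} if $\varphi$ is as in~(a), $\ell$ is a linear form, and $\ell(b)=1$. Its flow lies in $\mathcal G$. This is clear if $m=1$. If $m\geq2$, conjugate by a matrix with positive determinant which sends $e_1$ to $b$ and $e_2,\dots,e_m$ into $\ker\ell$.

On any ball, a polynomial vector field is a finite sum of ridge fields. Indeed, powers of nonzero linear forms span the polynomials, the hyperplane $\{\ell=1\}$ spans $\R^m$, and on a compact interval every smooth function is a sum of two functions as in~(a).

The maps $\tau\Psi(0)+\bigl(\Psi(\tau\zeta)-\Psi(0)\bigr)/\tau$ join $\Psi$ to $D\Psi(0)$ through diffeomorphisms, and $D\Psi(0)$ can be joined to the identity. Thus $\Psi$ is the time-one map of a smooth time dependent field. Freeze this field on short time intervals. Approximate the frozen fields by polynomial ones in $C^{k+1}$, on a ball whose interior contains all trajectories from $B$. By continuous dependence, $\Psi$ is approximated in $C^k(B)$ by compositions of maps $\exp(v_1+\dots+v_l)$ with ridge fields $v_i$. The Lie--Trotter formula
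\begin{align*}
 \exp(v_1+\dots+v_l)=\lim_{n\to\infty}\bigl(\exp(v_1/n)\circ\dots\circ\exp(v_l/n)\bigr)^n
\end{align*}
holds in $C^k$ on compact sets for smooth globally Lipschitz fields. This proves the first assertion.
\end{proof}

We write $\R^m=\R^{m_1}\times\R^{m_2-1}$. A smooth function on $\R^m$ is \emph{admissible} if it has bounded Hessian, is concave in the first factor, and is convex in the second.

\begin{lemma}\label{lem:control}
Given $\Psi$, $B$, $k$, and $\delta$, there is $N\in\N$ with the following property. Let $\Lambda$ be a positive diagonal matrix, and let $D_1,\dots,D_N$ be invertible diagonal matrices whose first entries alternate in sign. Then there are admissible functions $G_1,\dots,G_N$ such that
\begin{align}\label{eq:control}
 \norm{\Lambda\circ\exp(D_N\nabla G_N)\circ\dots\circ\exp(D_1\nabla G_1)-\Psi}_{C^k(B)}<\delta.
\end{align}
\end{lemma}

\begin{proof}
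We claim that any five consecutive factors $\exp(D_i\nabla G_i)$ can approximate any elementary map in $C^k$ on compact sets. Factors that are not needed are given $G_i=0$.

Let $\sigma_i$ be the first entry of $D_i$. A map of type~(a) is obtained exactly from $G_i=\sigma_i^{-1}\int_0^{\zeta_1}\varphi$. This function is admissible if we choose an index with $\sigma_i<0$ when $\varphi$ is nondecreasing, and with $\sigma_i>0$ when $\varphi$ is nonincreasing. In particular, for $\mu>1$, a negative $\sigma_i$ produces $S_\mu$ and a positive one produces $S_\mu^{-1}$.

For type~(b), consider the admissible function
\begin{align*}
 G(\zeta)=c\zeta_1\zeta_j-\frac{\abs{c}}{2}\bigl(\zeta_1^2+\dots+\zeta_{m_1}^2\bigr).
\end{align*}
The field $D_i\nabla G$ is given by a matrix $M$ whose off-diagonal entries vanish except for $M_{j1}$ and $M_{1j}$. Either of these can be given any value by the choice of $c$. As $\mu\to\infty$, we have
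\begin{align*}
 S_\mu^{-1}e^{M/\mu}S_\mu\to I+M_{j1}e_je_1^{\mathsf T},\qquad S_\mu e^{M/\mu}S_\mu^{-1}\to I+M_{1j}e_1e_j^{\mathsf T}.
\end{align*}
Each product needs three indices in increasing order, the outer two of which have prescribed opposite signs. Five consecutive indices contain such a triple. This proves the claim.

By Lemma~\ref{lem:dense}, some composition $F$ of $p$ elementary maps satisfies $\norm{F-\Psi}_{C^k(B)}<\delta$, and $\Lambda^{-1}F$ is a composition of at most $p+7m$ elementary maps. Composition is continuous for $C^k$ convergence on compact sets. Hence $N=5(p+7m)$ has the required property.
\end{proof}

\begin{proof}[The proof of Theorem~\ref{thm:univ}]
Take $N$ from Lemma~\ref{lem:control}, and then $g$, $\Gamma$, and $\theta_i$ from Lemma~\ref{lem:cycle}.

\emph{Step 1: The base function.}
Write $x=(s,x')$, $y=(t,y')$, and $w=(x',y')$. Let $c$ and $C$ be constants as in~\eqref{eq:finsler} for $g$. Fix $0<\omega<1/C$ and put
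\begin{align*}
 f_0(x,y)=g(s,t)+\frac{\omega}{2}\bigl(\abs{y'}^2-\abs{x'}^2\bigr).
\end{align*}
Clearly (Q1) holds. If $v=(v_1,v')\neq0$ and $g_tv_1+\omega\langle y',v'\rangle=0$, then
\begin{align*}
 D_y^2f_0[v,v]\geq cv_1^2-Cg_t^2v_1^2+\omega\abs{v'}^2\geq cv_1^2+\omega(1-C\omega)\abs{v'}^2>0.
\end{align*}
Thus $f_0$ satisfies~(Q); compare Debreu and Koopmans~\cite{DK}. Fix $\eta>0$ such that $2\eta\leq\omega$ and $D_x^2f_0\leq-2\eta I$ on $Z$.

\emph{Step 2: The limit system.}
The vector $\nu=(g_t,g_s)/\abs{\nabla g}$ is a unit normal along $\Gamma$. Near $\Gamma$, we use the coordinates $(s,t)=\Gamma(\theta)+\rho\,\nu(\theta)$ with $\theta\in\R/\mathbb Z$, so that $\nabla\rho=\nu$. In these coordinates, $V_{f_0}$ has the form
\begin{align*}
 \dot\theta=1+O(\rho),\qquad\dot\rho=\alpha(\theta)\rho+O(\rho^2),\qquad\dot w=-\omega w
\end{align*}
with a smooth function $\alpha$. For a smooth function $H$ on $\R/\mathbb Z\times\R^m$ and small $r>0$, put
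\begin{align*}
 \zeta=(\rho,w)/r,\qquad P_r=r^2H(\theta,\zeta),\qquad f_r=f_0+P_r.
\end{align*}
The gradient of $P_r$ in $(s,t)$ is $rH_{\zeta_1}\nu+r^2H_\theta\nabla\theta$, and its gradient in $w$ is $r(H_{\zeta_2},\dots,H_{\zeta_m})$. Hence $V_{f_r}$, written in the coordinates $(\theta,\zeta)$, is smooth in $(r,\theta,\zeta)$ up to $r=0$. At $r=0$, it is
\begin{align}\label{eq:limit}
 \dot\theta=1,\qquad\dot\zeta=\diag\bigl(\alpha(\theta),-\omega,\dots,-\omega\bigr)\zeta+\Sigma(\theta)\nabla_\zeta H(\theta,\zeta),
\end{align}
where
\begin{align*}
 \Sigma=\diag(\kappa,I_{m_1-1},-I_{m_2-1}),\qquad\kappa=\nu_1^2-\nu_2^2=\frac{g_t^2-g_s^2}{\abs{\nabla g}^2}\circ\Gamma.
\end{align*}

\emph{Step 3: The choice of $H$.}
Let $\Phi(\theta)$ be the fundamental matrix of~\eqref{eq:limit} for $H=0$, with $\Phi(0)=I$. It is positive and diagonal. Apply Lemma~\ref{lem:control} to $\Lambda=\Phi(1)$ and $D_i=\Phi(\theta_i)^{-2}\Sigma(\theta_i)$. Let $b_i\geq0$ be smooth functions with integral $1$, supported in short disjoint intervals in $(0,1)$ around the $\theta_i$, on which $g_t\circ\Gamma$ does not vanish. For $0\leq\theta\leq1$, put
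\begin{align*}
 H^0(\theta,\zeta)=\sum_{i=1}^Nb_i(\theta)G_i\bigl(\Phi(\theta)^{-1}\zeta\bigr).
\end{align*}
Each $H^0(\theta,\cdot\,)$ is admissible, with a uniform bound on the Hessian. For $H=H^0$, the substitution $\zeta=\Phi(\theta)\xi$ turns~\eqref{eq:limit} into
\begin{align*}
 \dot\xi=\sum_{i=1}^Nb_i(\theta)\Phi(\theta)^{-2}\Sigma(\theta)\nabla G_i(\xi).
\end{align*}
As the support of $b_i$ shrinks to $\theta_i$, the solution operator across it tends to $\exp(D_i\nabla G_i)$ in $C^k$ on compact sets; to see this, use $\int b_i$ as the time variable. By~\eqref{eq:control}, we can fix the $b_i$ so that the solution operator of~\eqref{eq:limit} from time $0$ to time $1$ is at distance less than $\delta$ from $\Psi$ in $C^k(B)$.

We next use a logarithmic cutoff, a standard device in local flexibility arguments; see~\cite{BH}. Let $\chi_0\colon\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $l\geq1$, put $\chi(\zeta)=\chi_0(l^{-1}\log\abs{\zeta})$ and $H=\chi H^0$. For $\abs{\zeta}\geq1$, we have
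\begin{align*}
 \abs{D^j\chi}=O\bigl(l^{-1}\abs{\zeta}^{-j}\bigr)\quad(j=1,2),\qquad\abs{D_\zeta^jH^0}=O\bigl(\abs{\zeta}^{2-j}\bigr)\quad(j=0,1).
\end{align*}
Hence $D_\zeta^2H=\chi D_\zeta^2H^0+O(1/l)$ uniformly. For large $l$, we obtain
\begin{align}\label{eq:signs}
 D_\zeta^2H\leq\eta I\ \text{ on }\R^{m_1}\times\{0\},\qquad D_\zeta^2H\geq-\eta I\ \text{ on }\{0\}\times\R^{m_2-1}
\end{align}
as quadratic forms at every point, and the trajectories from $B$ during $[0,1]$ are not affected by the cutoff. Fix such an $l$. Then $H$ has compact support. The solution operators $\Xi_\theta$ of~\eqref{eq:limit} from time $0$ to time $\theta\in\R$ satisfy
\begin{align}\label{eq:xi}
 \Xi_{\theta+1}=\Xi_\theta\circ\Xi_1,\qquad\norm{\Xi_1-\Psi}_{C^k(B)}<\delta.
\end{align}

\emph{Step 4: Condition~(Q).}
For small $r$, the function $P_r$ extends smoothly by zero. It suffices to check~(Q) on its support, which lies within $O(r)$ of a compact part of $\Gamma$ where $g_t\neq0$. Put $\Pi=(\rho,w)$, so that $\norm{D\Pi}\leq1$. For unit vectors $v$, we have
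\begin{align}\label{eq:hess}
 \nabla P_r=O(r),\qquad D^2P_r[v,v]=D_\zeta^2H[D\Pi\,v,D\Pi\,v]+O(r).
\end{align}
If $v$ is in the direction of $X$, then $D\Pi\,v\in\R^{m_1}\times\{0\}$. Thus $D_x^2f_r[v,v]\leq-\eta+O(r)$ by~\eqref{eq:signs}, which gives~(Q1).

Let $v=(v_1,v')$ be a unit vector in the direction of $Y$ which is orthogonal to $\nabla_yf_r$. Since $\nabla_yf_r=\bigl(g_t(\Gamma(\theta)),0\bigr)+O(r)$, we have $v_1=O(r)$. Hence $D\Pi\,v$ is within $O(r)$ of $(0,v')\in\{0\}\times\R^{m_2-1}$. By~\eqref{eq:signs} and~\eqref{eq:hess},
\begin{align*}
 D_y^2f_r[v,v]\geq\omega-\eta-O(r)>0.
\end{align*}
This gives~(Q2).

\emph{Step 5: The conclusion.}
Let $B'$ be an open ball containing $B\cup\Xi_1(B)$. For $\abs{\theta}<1/2$ and $\zeta\in B'$, let $\iota(\theta,\zeta)$ be the point whose rescaled coordinates are $(\theta,\Xi_\theta(\zeta))$. For small $r$, this is a diffeomorphism onto an open subset of $\Int Z$.

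By~\eqref{eq:xi}, for $3/4\leq\tau\leq5/4$, the time-$\tau$ map of~\eqref{eq:limit} is given on $W$ in this chart by $(\theta,\zeta)\mapsto(\theta+\tau-1,\Xi_1(\zeta))$. Note that $\abs{\theta+\tau-1}\leq3/8$. By Steps~2 and~4, we can fix $r$ so small that $f_r$ satisfies~(Q) and its flow $\phi_\tau$ has the following two properties:
\begin{itemize}
 \item the compact set $\bigcup_{0\leq\tau\leq5/4}\phi_\tau(\iota(W))$ lies in $\Int Z$ and contains no zero of the field;
 \item the $C^k(W)$-distance between $\iota^{-1}\phi_\tau\iota$ and~\eqref{eq:model} is less than $\delta$ for all $\tau\in[3/4,5/4]$.
\end{itemize}
These properties and~(Q) persist under small perturbations in $C^{k+2}(Z)$. We may therefore replace $f_r$ by a polynomial $f$. Let $A\subset\Int Z$ be a compact neighborhood of the above compact set on which $V_f\neq0$. Then $A$ does not contain the saddle point. Lemmas~\ref{lem:res} and~\ref{lem:euler} provide $\bar\lambda$ for which~(i) and~(ii) hold.
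\end{proof}

\section{Chaotic proximal sequences}\label{sec:chaos}

In this section, we apply Theorem~\ref{thm:univ} to diffeomorphisms with an attractor. The following result should be compared with the nonexpansiveness in Theorem~\ref{thm:K2}.

\begin{theorem}\label{thm:chaos}
Let $X$ and $Y$ be closed Euclidean unit balls of positive dimensions with $\dim X+\dim Y\geq3$. Then there exist a strongly concave--strongly quasi-convex polynomial $f$, constants $\bar\lambda,c>0$, and a nonempty open set $\mathcal U\subset Z$ such that $R_\lambda$ exists for $\lambda\leq\bar\lambda$ and the following holds. Every proximal sequence with $z_1\in\mathcal U$ and steps at most $\bar\lambda$ stays at distance at least $c$ from the saddle point, and
\begin{align}\label{eq:lyap}
 \norm{D(R_{\lambda_n}\cdots R_{\lambda_1})(z_1)}\geq c\exp\Bigl(\frac{\lambda_1+\dots+\lambda_n}{2}\Bigr)\qquad(n\in\N).
\end{align}
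\end{theorem}

\begin{lemma}\label{lem:trap}
In Theorem~\ref{thm:univ}, let $\delta,\bar\lambda\leq1/32$. Suppose that $K\subset B$ is a nonempty compact set and that the closed $\delta$-neighborhood $K'$ of $\Psi(K)$ lies in $\Int K$. Put
\begin{align*}
 S=\iota\bigl([-\tfrac18,\tfrac18]\times K\bigr),\qquad S'=\iota\bigl([-\tfrac1{16},\tfrac1{16}]\times K'\bigr)\subset\Int S.
\end{align*}
Then, for every proximal sequence with $z_1\in S$ and steps at most $\bar\lambda$, there is $n$ such that $3/4\leq\lambda_1+\dots+\lambda_n\leq5/4$, $z_{n+1}\in S'$, and $z_1,\dots,z_{n+1}\in A$.
\end{lemma}

\begin{proof}
Write $z_1=\iota(\theta,\zeta)$ and take the first $n$ for which $\tau=\lambda_1+\dots+\lambda_n\geq1-\theta$. Then $3/4\leq\tau\leq5/4$ and $0\leq\theta+\tau-1\leq1/32$. The assertion follows from~(i) and~(ii) of Theorem~\ref{thm:univ}.
\end{proof}

\begin{proof}[The proof of Theorem~\ref{thm:chaos}]
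By Plykin's construction~\cite{Ply} (see also~\cite[Section~17.2]{KH}), some diffeomorphism of $\R^2$ has a hyperbolic attractor with a one dimensional unstable bundle. Take its product with a linear contraction of $\R^{m-2}$ and pass to a high even iterate. We obtain an orientation preserving diffeomorphism $\Psi$ of $\R^m$ and a nonempty compact set $K$ with $\Psi(K)\subset\Int K$, such that $\Omega=\bigcap_{j\geq0}\Psi^j(K)$ carries a continuous invariant splitting $E^u\oplus E^s$ with $\dim E^u=1$ and
\begin{align*}
 \abs{D\Psi\,\xi}\geq4\abs{\xi}\quad(\xi\in E^u),\qquad\abs{D\Psi\,\xi}\leq\abs{\xi}\quad(\xi\in E^s).
\end{align*}

Extend the splitting continuously to a neighborhood of $\Omega$. For a tangent vector $v=(a,\xi^u+\xi^s)$ at $(\theta,\zeta)$, put $\abs{v}_u=\abs{\xi^u}$ and $\abs{v}_s=\abs{a}+\abs{\xi^s}$. Over $\Omega$, the image $v'$ of $v$ under the derivative of~\eqref{eq:model} satisfies $\abs{v'}_u\geq4\abs{v}_u$ and $\abs{v'}_s\leq\abs{v}_s$. Replace $K$ by $\Psi^j(K)$ with $j$ large. By compactness, there is $\delta>0$ such that every map within $C^1$-distance $\delta$ of~\eqref{eq:model} satisfies
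\begin{align}\label{eq:cone}
 \abs{v}_s\leq\abs{v}_u\implies\abs{v'}_s\leq2\abs{v}_u\leq\abs{v'}_u
\end{align}
over $[-1/8,1/8]\times K$.

Apply Theorem~\ref{thm:univ} with $k=1$ and $B\supset K$, taking $\delta$ and $\bar\lambda$ small enough for~\eqref{eq:cone} and Lemma~\ref{lem:trap}. We may also assume that $\bar\lambda L\leq1/2$, where $L$ is a Lipschitz constant of $\nabla f$ on $Z$. Put $\mathcal U=\Int S$.

Repeated use of Lemma~\ref{lem:trap} divides a proximal sequence starting in $\mathcal U$ into blocks which begin and end in $S$ and have total step between $3/4$ and $5/4$. The whole sequence lies in $A$, so it stays away from the saddle point and the resolvents are smooth along it. By~\eqref{eq:cone}, the composition of the first $j$ blocks has a derivative of norm at least $c'2^j$ at $z_1$, where $c'>0$ depends only on $\iota$ and the splitting.

Suppose that the $n$th step belongs to the $j$th block. Then $j\geq\frac45(\lambda_1+\dots+\lambda_n)$. By Lemma~\ref{lem:res}, the composition of the remaining steps of this block is $e^{5L/2}$-Lipschitz. Hence the left-hand side of~\eqref{eq:lyap} is at least $c'e^{-5L/2}2^j$. Since $\frac45\log2>\frac12$, the proof is complete.
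\end{proof}

\section{Counterexamples in arbitrary Hadamard spaces}\label{sec:hadamard}

In this section, we show that no further geometric assumption on the two spaces restores convergence, unless it reduces one of them to a point.

\begin{theorem}\label{thm:hadamard}
Let $X$ and $Y$ be Hadamard spaces, each with more than one point. Then there exist a Lipschitz concave--quasi-convex function $f\colon Z\to\R$, a number $\bar\lambda>0$, and a nonempty open set $\mathcal U\subset Z$ such that:
\begin{enumerate}
 \item[(i)] $f$ has a unique saddle point $z^*=(x^*,y^*)$, and $f(x,y^*)-f(x^*,y)\to-\infty$ as $d((x,y),z^*)\to\infty$;
 \item[(ii)] $R_\lambda$ exists and is Lipschitz for $\lambda\leq\bar\lambda$;
 \item[(iii)] no proximal sequence with $z_1\in\mathcal U$ and steps at most $\bar\lambda$ has a subsequence which is $\Delta$-convergent to $z^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
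Apply Theorem~\ref{thm:univ} and Lemma~\ref{lem:trap} with $m_1=m_2=1$, $\Psi(\zeta)=\zeta/2$, and $K=B=[-1,1]$. We obtain a polynomial $g$ on $[-1,1]^2$, a step bound $\bar\lambda_g$, and sets $A$, $S$, and $S'$. Choose $C>0$ such that $e^{Cg}$ is convex in $t$, and put $u=e^{-2Cg}$. The function $u$ is positive, and it is convex in $s$.

Multiplying both metrics by the same constant only rescales the steps. We may thus assume that there are segments $I=[a_-,a_+]\subset X$ and $J=[b_-,b_+]\subset Y$ of length $2$. Put
\begin{align*}
 s(x)=\frac{d_X(x,a_-)-d_X(x,a_+)}{2},\qquad p(x)=\frac{d_X(x,a_-)+d_X(x,a_+)}{2}-1.
\end{align*}
The map $(s,p)\colon X\to[-1,1]\times[0,\infty)$ is nonexpansive. The function $p$ vanishes exactly on $I$, and $s$ identifies $I$ isometrically with $[-1,1]$. Since distance functions are convex,
\begin{align}\label{eq:comb}
 \mu s+\nu p\ \text{ is convex whenever }\abs{\mu}\leq\nu.
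\end{align}
Taking suprema, we see that $\varphi(s)+\nu p$ is convex for every convex $\nu$-Lipschitz function $\varphi$ on $[-1,1]$. Define $t(y)$ and $q(y)$ in the same way from $b_\pm$. For a large constant $M$, put
\begin{align}\label{eq:fH}
 f(x,y)=-u\bigl(s(x),t(y)\bigr)\bigl(1-Mq(y)\bigr)_+^2+\bigl(Mq(y)-1\bigr)_+-Mp(x).
\end{align}
This function is Lipschitz, and it is concave in $x$ if $M\geq\max\abs{u_s}$.

We next check quasi-convexity in $y$. Fix $x$ and omit the last term of~\eqref{eq:fH}. The sublevel set at a level $\alpha\geq0$ is the convex set $\{Mq\leq1+\alpha\}$. At a level $\alpha<0$, it is
\begin{align*}
 \bigl\{y\in Y:\sqrt{-\alpha}\,e^{Cg(s(x),t(y))}+Mq(y)\leq1\bigr\}.
\end{align*}
This set is empty if $-\alpha>\max u$. Otherwise it is convex, provided that $M\geq\sqrt{\max u}\,\max\abs{\partial_te^{Cg}}$.

Let $z^*\in I\times J$ be the point corresponding to the saddle point of $g$. By~\eqref{eq:fH}, $x^*$ is the only maximizer of $f(\,\cdot\,,y^*)$ and $y^*$ is the only minimizer of $f(x^*,\cdot\,)$. The limit in~(i) follows from the last two terms of~\eqref{eq:fH}. This proves~(i).

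To prove~(ii), fix $x$ and regard the first term of~\eqref{eq:fH} as a function $F(t,q)$ on $[-1,1]\times[0,\infty)$. Its gradient is $L$-Lipschitz, with $L$ independent of $x$. Moreover,
\begin{align}\label{eq:mono}
 \abs{F_t}\leq F_q
\end{align}
if $M\geq C\max\abs{g_t}$. Write $F(y)=F(t(y),q(y))$ and $y_\alpha=(1-\alpha)y_0\oplus\alpha y_1$. Let $(\mu,\nu)$ be the gradient of $F$ at $(t(y_\alpha),q(y_\alpha))$. The function $\psi=\mu t+\nu q$ is convex by~\eqref{eq:comb} and~\eqref{eq:mono}, and
\begin{align*}
 F(y_i)\geq F(y_\alpha)+\psi(y_i)-\psi(y_\alpha)-\frac L2d_Y(y_i,y_\alpha)^2\qquad(i=0,1).
\end{align*}
Averaging with the weights $1-\alpha$ and $\alpha$ shows that $F$ is $L$-weakly convex on $Y$. The second term of~\eqref{eq:fH} is convex. Thus Lemma~\ref{lem:res} gives~(ii) for $\bar\lambda\leq1/(2L)$.

We next show that $R_\lambda$ increases neither $d_X(\,\cdot\,,I)$ nor $d_Y(\,\cdot\,,J)$. If $d_Y(y',b_\pm)\leq d_Y(y,b_\pm)$ for both signs, then $\abs{t(y)-t(y')}\leq q(y)-q(y')$. Hence $f(x,y')\leq f(x,y)$ by~\eqref{eq:mono}. Now let $(\hat x,\hat y)=R_\lambda(x,y)$. The closed convex set
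\begin{align*}
 \{y'\in Y:d_Y(y',J)\leq d_Y(y,J)\}
\end{align*}
contains $b_\pm$ and $y$. The metric projection onto it therefore does not increase $f(\hat x,\cdot\,)+d_Y(\,\cdot\,,y)^2/(2\lambda)$. This function is strictly convex, so its minimizer $\hat y$ belongs to the set. The same argument applies to $\hat x$, since $M\geq\max\abs{u_s}$.

In particular, $I\times J=[-1,1]^2$ is invariant. On this square, $f=-u$ and $V_f=2Cu\,V_g$. Let $c_1,c_2>0$ be the minimum and the maximum of $2Cu$. Require $\bar\lambda\leq\bar\lambda_g/c_2$, where $\bar\lambda_g$ is small enough for~\eqref{eq:vi} to apply to $g$. Then~\eqref{eq:vi} shows that a step $\lambda$ for $f$ on the square is a step for $g$ of size $2Cu(\hat z)\lambda\in[c_1\lambda,c_2\lambda]$.

We finally prove~(iii). Let $P$ be the metric projection of $Z$ onto $I\times J$. For small $\rho>0$, consider the nonempty open set
\begin{align*}
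 \mathcal U=\bigl\{z=(x,y):d_X(x,I)<\rho,\ d_Y(y,J)<\rho,\ Pz\in\Int S\bigr\},
\end{align*}
where the interior is taken in the square. Let $z_1\in\mathcal U$, and let $\{\bar z_i\}$ be the proximal sequence with the same steps starting at $Pz_1$. By Lemma~\ref{lem:trap}, there is $n\geq1$ such that
\begin{align*}
 \lambda_1+\dots+\lambda_n\leq\frac{5}{4c_1},\qquad\bar z_1,\dots,\bar z_{n+1}\in A,\qquad\bar z_{n+1}\in S'.
\end{align*}
Lemma~\ref{lem:res} gives $d(z_i,\bar z_i)\leq C_1\rho$ for $i\leq n+1$, where $C_1=\sqrt2\,e^{5L/(2c_1)}$. Thus $Pz_{n+1}$ is within $C_1\rho$ of the compact set $S'\subset\Int S$. If $\rho$ is small, independently of the sequence, it follows that $z_{n+1}\in\mathcal U$. By induction, the whole sequence stays within $C_1\rho$ of $A$.

Choose $\rho$ so that also $2C_1\rho<d(z^*,A)$. Since $A$ is compact, every subsequence of $\{z_n\}$ has a further subsequence in a closed ball of radius $2C_1\rho$ centered in $A$. This ball is convex and does not contain $z^*$. Hence no subsequence is $\Delta$-convergent to $z^*$.
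\end{proof}

\end{document}
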